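# Sharp Word-Length Requirements for Massive MIMO Transceivers with Unbiased Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** For zero-forcing (ZF) with $M$ antennas, $K$ users and unit roundoff $u$, Fang, Chen, Chen and Yin gave rate bounds in which the ratio of rounding noise to signal has order $K^2Mu^2$ in the uplink and $K^3Mu^2$ in the downlink. We sharpen these bounds and prove a converse. We assume i.i.d. Rayleigh fading, Gaussian symbols, and no overflow or underflow. The achievability results also require $M\ge2K$, $M$ above an absolute constant, and conditionally unbiased rounding, which stochastic rounding provides exactly. First, for the same algorithms followed by an output limiter, we reduce the order to $Mu^2$ in both links when $Mu^2\ln^6(eK)$ is small. Then, a graded mixed-precision architecture reduces it to $Ku^2/M$ when $u^2\ln^6(eK)$ is small. This architecture stores the channel in $t$ bits, where $u=2^{1-t}$. Its longest word has $t+\lceil\frac12\log_2M\rceil$ bits, and its mean word length is $t+O(1)$ if $M\ge K\ln(eK)$. Finally, for $K\ge3$, no detector or precoder that knows the channel to $t$ bits can beat it by more than a constant number of bits per user, where the downlink rate is measured through the users' mean squared error. For every $K$, at signal-to-noise ratio $\rho\ge1$ and with $M\ge2K/\epsilon$, the word length $t=\frac12\log_2(\rho K/\epsilon)+O(1)$ is necessary and sufficient for a loss of at most $\epsilon\le1$ bit per user.

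## I. Introduction

Large antenna arrays raise the spectral efficiency of multiple-input-multiple-output (MIMO) systems, but they also enlarge the matrices that the base station (BS) must process. Short floating-point words make this processing cheaper. A designer therefore needs to know how many bits are required, and whether that number grows with the array.

One line of work studies quantized data processed in exact arithmetic. Uplink rates with low-resolution converters were derived in [2], [3]. The effect of quantized channel knowledge on ZF precoding was analyzed in [4], and that of a quantized precoding matrix in [5]. The authors in [6] studied regression from one-bit data and gave a Fisher information bound for a single covariate.

A second line concerns the arithmetic itself. Probabilistic rounding error bounds were developed in [7], and shown in [8] to hold for stochastic rounding. Mixed-precision blocked summation was analyzed in [9]. The authors in [10] bounded the error of a summation tree with several precisions in terms of its partial sums. The authors in [11] identified the two tree statistics that govern its second moment. A stylized matrix martingale analysis of Cholesky factorization appears in [12, Sec. 5.2].

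The closest work is that of Fang, Chen, Chen and Yin [1], who converted rounding error bounds for the normal equations (NE) into rate bounds. Their uplink bound [1, Prop. 3] is
$$K\log_2\Big(1+\frac{\rho(M-K)}{1+D'\,(1+\rho(M-K))}\Big),\qquad D'\gtrsim K^2Mu^2, \tag{1}$$
and their downlink bound [1, Prop. 4] has one more factor of $K$ in the rounding term. They also proposed a blocked mixed-precision architecture and bounded its inner-product error [1, Thm. 3], without deriving a rate bound for it. Later papers gave approximate error variances for random matrices [13], probabilistic estimates for Cholesky-based least squares [14], and a finite-precision conjugate gradient detector [15].

To certify a fixed rate loss, (1) needs about $\log_2(KM\sqrt\rho)$ bits. We know of no earlier rate bound that accounts for all the arithmetic of a ZF transceiver and has a matching converse. This paper supplies both, with the following contributions.

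- **Rate bound for general precision schedules.** Under unbiased rounding and condition (7) below, Theorem 1 bounds the rate of both links for any summation trees and precisions. For the algorithms of [1] with a limiter, it removes a factor $K^2$ from the uplink rounding term and a factor $K^3$ from the downlink term.
- **Graded mixed-precision architecture.** Under the same assumptions, Theorem 2 reduces the rounding term to order $Ku^2/M$. Rounding noise then has the same array gain as thermal noise.
- **Converse and word length.** Theorem 3 bounds the rate of every detector and precoder, linear or not, that uses a $t$-bit channel matrix. It matches Theorem 2 within a constant gap for $K\ge3$. It also fixes the required $t$ up to an additive constant for every $K$, when $\rho\ge1$ and $K/M$ is at most half the allowed loss.

*Organization:* Sec. II gives the model. Sec. III analyzes the ZF transceiver, Sec. IV presents the graded architecture, and Sec. V gives the converse. Sec. VI concludes. The longer proofs are in the appendices.

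*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. A hat marks a computed quantity and a bar marks conjugation. We write $L=\ln(eK)$.

## II. System Model

### A. System Description

The channel $\mathbf H\in\mathbb C^{M\times K}$, the symbols $\mathbf x\in\mathbb C^K$ and the noise $\mathbf n$ are independent, with i.i.d. $\mathcal{CN}(0,1)$ entries. Let $\mathbf G=\mathbf H^H\mathbf H$ and $\rho>0$.

*1) Uplink:* The BS receives $\mathbf z=\sqrt\rho\,\mathbf H\mathbf x+\mathbf n$. It computes an approximation $\hat{\mathbf r}$ of $\mathbf r=\mathbf G^{-1}\mathbf H^H\mathbf z$.

*2) Downlink:* The BS computes an approximation $\hat{\mathbf s}$ of $\mathbf s=\mathbf H\mathbf G^{-1}\mathbf x$. The users receive $\mathbf y=\sqrt\rho\,\gamma\mathbf H^H\hat{\mathbf s}+\mathbf n$, where the fixed gain $\gamma$ makes $\mathbb E\|\gamma\hat{\mathbf s}\|^2=K$. Here $\mathbf n$ is independent of everything at the BS.

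For an output $\mathbf v\in\mathbb C^K$, define the sum rate
$$R(\mathbf v)=-K\log_2\Big(\frac1K\min_{a\in\mathbb C}\mathbb E\|a\mathbf v-\mathbf x\|^2\Big)\ge0. \tag{2}$$
The Gaussian maximum-entropy bound and Jensen's inequality give $R(\mathbf v)\le\sum_kI(x_k;v_k)\le I(\mathbf x;\mathbf v)$. Thus $R(\mathbf v)$ is achievable with separate decoding, even when rounding errors depend on the signal and the noise.

Put $R_{\rm u}=R(\hat{\mathbf r})$ and $R_{\rm d}=R(\mathbf y)$. Since $\mathbb E\mathbf G^{-1}=\mathbf I/(M-K)$ for $M>K$, exact arithmetic gives both links the rate
$$R_0=K\log_2(1+\rho(M-K)).$$

### B. Floating-Point Arithmetic and Rounding Errors

A $t$-bit format has a binary significand of $t\ge2$ bits and an unbounded exponent. We call $u=2^{1-t}$ its precision, which is twice the unit roundoff of [1]. Stochastic rounding chooses one of the two neighboring numbers at random so that the result is unbiased.

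**Assumption 1** (*Unbiased rounding*).

(a) The stored channel is $\hat{\mathbf H}=\mathbf H+\boldsymbol\Delta$. The pairs $(h_{mk},\Delta_{mk})$ are i.i.d. and independent of $(\mathbf x,\mathbf n)$, with $|\Delta_{mk}|\le u|h_{mk}|$ and $\mathbb E\{\Delta_{mk}\mid h_{mk}\}=0$.

(b) Every later real operation or conversion of precision $u'$ multiplies its exact result by $1+\delta$, where $|\delta|\le u'$. Given $\mathbf H,\hat{\mathbf H},\mathbf x,\mathbf n$ and all earlier errors, $\delta$ has mean zero.

Stochastic rounding with independent draws satisfies this assumption [8]. So does the model of [1], in which inputs are exact and the errors are independent with mean zero. We write $\beta=\mathbb E|\Delta_{11}|^2\le u^2$ and $g=1+\beta$.

Consider a complex addition, multiplication, or division by a real number, whose exact result on the computed operands is $v$. Expanding it into real operations shows that it returns $v+\xi$, where the local error satisfies
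$$\mathbb E\{\xi\mid\text{past}\}=0,\qquad|\xi|\le Cu'|v|. \tag{3}$$
This remains true if a multiplication first converts an operand to precision $u'$. Diagonal entries of Hermitian matrices are computed in real arithmetic.

We use Burkholder's inequality [16]: for $p\ge2$, martingale differences $X_j$ in a Hilbert space satisfy
$$\Big\|\sum_jX_j\Big\|_p^2\le p^2\Big\|\sum_j\|X_j\|^2\Big\|_{p/2}\le p^2\sum_j\|X_j\|_p^2. \tag{4}$$

The next lemma is a moment version of the partial-sum bounds in [10].

**Lemma 1** (*Summation trees*). Let vectors that are determined in advance be summed entrywise along a tree, with local errors (3) of precision $u_\nu$ at each node $\nu$, leaves included. Let $\mathbf S_\nu$ be the exact partial sum at $\nu$, and $\mathbf v_\nu$ the value there before rounding. Suppose that $\sum u_\nu^2\le A$ along every leaf-to-root path. If $p\ge2$ and $p^2A\le c$, then in any fixed Euclidean norm with coordinate weights,
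$$U:=\sum_\nu u_\nu^2\|\mathbf v_\nu\|_p^2\le4\sum_\nu u_\nu^2\|\mathbf S_\nu\|_p^2.$$
The total error has conditional mean zero and $L^p$ norm at most $Cp\sqrt U$.

*Proof:* We may assume that the summands are in $L^p$, so $U<\infty$. The difference $\mathbf v_\nu-\mathbf S_\nu$ is the sum of the local errors strictly below $\nu$. By (3) and (4),
$$\|\mathbf v_\nu\|_p^2\le2\|\mathbf S_\nu\|_p^2+Cp^2\sum_{\mu\text{ below }\nu}u_\mu^2\|\mathbf v_\mu\|_p^2.$$
Multiply by $u_\nu^2$ and sum over $\nu$. The last term contributes at most $Cp^2AU\le U/2$. The final assertion follows from (3) and (4) applied to all local errors. ∎

## III. ZF Transceiver with Finite-Precision Arithmetic

### A. NE-Based Detection and Precoding

**Definition 1** (*Precision schedule*). A schedule consists of binary trees $\mathcal T$ and $\mathcal T'$ with $M$ and $K$ leaves, node precisions $u_\nu$, and a solver precision $u_s$. We require $u_s\le u_\nu\le u$, with $u_\nu=u$ at the leaves, where the products are formed. Let $n_\nu$ be the number of leaves under $\nu$, and let $A$ be the largest leaf-to-root sum of $u_\nu^2$ in either tree. Define
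$$B=\frac1M\sum_{\nu\in\mathcal T}u_\nu^2n_\nu^2,\qquad D=\frac{KA+B}{M}+Ku_s^2,\qquad\Lambda=A+(1+\rho M)D. \tag{5}$$

The quantities $A$ and $B$ are precision-weighted analogues of the statistics in [11]. Counting each node once for every leaf under it gives
$$\sum_{\nu\in\mathcal T}u_\nu^2n_\nu\le MA,\qquad B\le\max_{\text{paths}}\sum_{\nu\in\text{path}}u_\nu^2n_\nu\le MA. \tag{6}$$

**Algorithm 1** (*NE-based ZF with a schedule*).

1. In the uplink, convert $\mathbf z$ to $\hat{\mathbf z}$ in precision $u$ and compute $\hat{\mathbf c}\approx\hat{\mathbf H}^H\hat{\mathbf z}$ along $\mathcal T$. In the downlink, convert $\mathbf x$ to $\hat{\mathbf c}$ in precision $u_s$.
2. Compute the upper triangle of the Hermitian matrix $\hat{\mathbf G}\approx\hat{\mathbf H}^H\hat{\mathbf H}$ along $\mathcal T$.
3. In precision $u_s$, solve $\hat{\mathbf G}\mathbf w=\hat{\mathbf c}$ by outer-product Cholesky factorization and column-oriented substitution. Call the result $\hat{\mathbf w}$.
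4. In the uplink, output $\hat{\mathbf w}$. In the downlink, compute $\hat{\mathbf H}\hat{\mathbf w}$ along $\mathcal T'$ and output it in precision $u$. Each multiplication makes its own conversion of the entry of $\hat{\mathbf w}$ to precision $u$.
5. (*Limiter*) Output zero instead if a pivot is not positive, or if the output energy exceeds $D^{-1/2}$ times the mean energy of the exact output.

With one precision and exact inputs, Steps 1–4 are Algorithms 1 and 2 of [1]. Step 5 defines the output when the solver fails. The proof shows that it acts with probability $O(D^2)$.

### B. Error Bounds and Achievable Rate

The results of this subsection hold, for suitable absolute constants $M_0\ge6$ and $c_0>0$, whenever
$$M\ge\max\{2K,M_0\},\qquad(A+Ku_s^2)L^6\le c_0. \tag{7}$$
Put $\Gamma=\rho(M-K)$ and $\alpha=\Gamma/(1+\Gamma)$.

**Lemma 2** (*Error bound for the uplink*). Under Assumption 1 and (7), the vectors $\boldsymbol\varepsilon=g\hat{\mathbf r}-\mathbf r$ and $\mathbf a=\alpha\mathbf r-\sqrt\rho\,\mathbf x$ satisfy
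$$\mathbb E\|\boldsymbol\varepsilon\|^2+|\mathbb E\,\mathbf a^H\boldsymbol\varepsilon|\lesssim K\Lambda/M.$$

**Lemma 3** (*Error bound for the downlink*). Under Assumption 1 and (7), the vector $\boldsymbol\chi=g\mathbf H^H\hat{\mathbf s}-\mathbf x$ satisfies
$$\mathbb E\|\boldsymbol\chi\|^2\lesssim KD,\qquad|\mathbb E\,\mathbf x^H\boldsymbol\chi|\lesssim K(A+D).$$
Moreover, $\mathbb E\|g\hat{\mathbf s}\|^2\le K(1+C(A+D))/(M-K)$.

*Proof:* Appendix A analyzes the solver. Appendices B and C prove the two lemmas. ∎

**Theorem 1** (*Achievable sum rate*). Under Assumption 1 and (7), Algorithm 1 satisfies, for every $\rho>0$,
$$\min\{R_{\rm u},R_{\rm d}\}\ge K\log_2\frac{1+\rho(M-K)}{1+C\,[A+(1+\rho M)D]}. \tag{8}$$

*Proof:* In the uplink, $\mathbb E\|\mathbf a\|^2=K\rho/(1+\Gamma)$ and $\alpha/(\rho M)\le1/(1+\Gamma)$. Lemma 2 gives
$$\frac1K\mathbb E\Big\|\frac{\alpha g}{\sqrt\rho}\hat{\mathbf r}-\mathbf x\Big\|^2=\frac{\mathbb E\|\mathbf a+\alpha\boldsymbol\varepsilon\|^2}{K\rho}\le\frac{1+C\Lambda}{1+\Gamma}.$$

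In the downlink, take $a=\alpha g/(\sqrt\rho\,\gamma)$ in (2). Then $a\mathbf y-\mathbf x=-(1-\alpha)\mathbf x+\alpha\boldsymbol\chi+a\mathbf n$. By Lemma 3, the mean squared error per user is at most
$$(1-\alpha)^2+C(1-\alpha)(A+D)+CD+\frac{\alpha^2}{\Gamma}\big(1+C(A+D)\big).$$
Since $(1-\alpha)^2+\alpha^2/\Gamma=1-\alpha=1/(1+\Gamma)$, this is also at most $(1+C\Lambda)/(1+\Gamma)$. ∎

**Remark 1** (*Rate expressions of [1]*). The rates in [1] are expected logarithms of signal-to-noise ratios in which the rounding error is counted as extra noise. In that setting $g=1$. By Jensen's inequality and the mean squared errors in Lemmas 2 and 3, those expressions are at least $K\log_2(1+\Gamma/(1+C\Lambda))$ for Algorithm 1. The comparisons below therefore hold under either definition.

### C. Uniform and Blocked Precision

**Corollary 1.** Let Assumption 1 hold and $M\ge\max\{2K,M_0\}$.

(a) Suppose that every operation has precision $u$, with any summation trees, and that $Mu^2L^6\le c$. Then (8) holds with $A\le Mu^2$ and $D\le2Mu^2$.

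(b) Suppose that blocks of $b\le M$ terms are summed in precision $u$, while block sums are combined and the system is solved in precision $u_h\le u$. If (7) holds, then (8) holds with
$$A\lesssim bu^2+\frac Mbu_h^2,\qquad D\lesssim\frac{b(K+b)}{M}u^2+\Big(\frac Mb+K\Big)u_h^2.$$

*Proof:* In (a), a path has at most $M$ nodes. In (b), it has at most $b$ nodes of precision $u$, each with $n_\nu\le b$, and at most $M/b$ other nodes. Apply (6). ∎

Part (b) gives a rate guarantee for the blocked summation of [1], [9] with a high-precision solver. Its low-precision term decreases with $M$, whereas the first-order term of [1, Thm. 3] stays constant.

## IV. Graded Mixed-Precision Architecture Design

### A. Architecture

Nodes near the root carry most of the weight in $B$, but there are few of them. We therefore lengthen the word toward the root, as is customary in fixed-point adder trees.

Let $J=\lceil\frac12\log_2M\rceil$. Products are formed in $t$ bits. They are added in rounds, each of which pairs neighboring terms and passes on an unpaired term. Round $j$ uses $t+\min\{j,J\}$ bits, and the solver uses $t+J$ bits. We call this the *graded schedule*. Along every path,
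$$\sum_\nu u_\nu^2n_\nu\le u^2\sum_{j=0}^{\lceil\log_2M\rceil}\big(2^{-j}+2^j/M\big)\le6u^2. \tag{9}$$

### B. Performance Analysis

*1) Rounding error and rate:* We begin with the counterpart of [1, Thm. 3].

**Proposition 1** (*Graded inner products*). Let $\mathbf a,\mathbf d\in\mathbb C^n$ be fixed, with $n\le M$. Under Assumption 1, if $p\ge2$ and $pu\le c$, the graded evaluation of $\mathbf a^H\mathbf d$ is unbiased. Its error has $L^p$ norm at most $Cpu\,(\sum_i|a_id_i|^2)^{1/2}$.

*Proof:* By Cauchy–Schwarz, $|S_\nu|^2\le n_\nu\sum_{i\text{ under }\nu}|a_id_i|^2$. Apply (9) and Lemma 1. ∎

If the entries of $\mathbf a$ have equal modulus, the root-mean-square error is $O(u\|\mathbf a\|\|\mathbf d\|/\sqrt n)$. The bound of [1, Thm. 3] has order $\sqrt b\,u\|\mathbf a\|\|\mathbf d\|$.

**Theorem 2** (*Rate of the graded architecture*). Let Assumption 1 hold, $M\ge\max\{2K,M_0\}$ and $u^2L^6\le c$. With the graded schedule, for every $\rho>0$,
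$$\min\{R_{\rm u},R_{\rm d}\}\ge R_0-K\log_2\big(1+Cu^2(1+\rho K)\big).$$

*Proof:* By (6) and (9), $A,B\le6u^2$, while $u_s^2\le u^2/M$. Hence (7) holds, $D\le13Ku^2/M$, and $\Lambda\lesssim u^2(1+\rho K)$. Apply Theorem 1. ∎

**Remark 2** (*Impact of $M$*). The bound on the loss does not depend on $M$. For fixed $t$, $K$ and $\rho$, the rate therefore keeps the growth $K\log_2M$ of exact ZF.

*2) Computational cost:* Steps 1–4 use the same additions and multiplications as the algorithms of [1]. All multiplications outside the solver have $t$-bit operands and results.

In a sum of $n$ terms, round $j$ contains at most $\lceil n/2^{j-1}\rceil-1\le(n-1)2^{1-j}$ additions. An addition therefore uses at most $\sum_{j\ge1}j2^{1-j}=4$ extra bits on average. The solver performs $O(K^3)$ of the $\Theta(MK^2)$ operations. The mean word length is thus at most
$$t+4+O\big((K/M)\log M\big),$$
which is $t+O(1)$ when $M\ge KL$. The longest word has $t+J$ bits. For $M\le4^t$, this does not exceed the doubled precision used in [1].

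## V. Limits of Finite-Precision Transceivers

The following bound allows exact arithmetic and exact received samples. Only the stored channel is rounded.

**Theorem 3** (*Upper bound of the sum rate*). Let the real and imaginary parts of $\mathbf H$ be rounded to $t$ bits, either to nearest or by independent stochastic rounding. For any $M,K\ge1$ and $\rho>0$, put
$$\overline R=K\log_2\Big(1+\frac{\rho M}{(1+cu^2\rho K)^q}\Big),\qquad q=\min\{1,K/3\}.$$

(a) In the uplink, $I(\mathbf x;\hat{\mathbf H},\mathbf z)\le\overline R$. Hence every detector based on $(\hat{\mathbf H},\mathbf z)$ has $R_{\rm u}\le\overline R$.

(b) In the downlink, every transmit vector of mean energy at most $K$ that is formed from $\hat{\mathbf H}$, $\mathbf x$ and independent randomness has $R_{\rm d}\le\overline R$.

*Proof:* See Appendix D. ∎

Part (b) concerns the rate (2). It is not a bound on the capacity of the broadcast channel.

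**Corollary 2** (*Constant gap and duality*). Let $K\ge3$, $M\ge\max\{2K,M_0\}$ and $u^2L^6\le c$, and use stochastic rounding. In either link and for every $\rho>0$, both the graded rate and the best rate (2) attainable from the $t$-bit channel are within $CK$ of
$$K\log_2\Big(1+\frac{\rho M}{1+u^2\rho K}\Big).$$

*Proof:* Let $S=\rho M/(1+u^2\rho K)$. Theorem 3 bounds the rate per user by $\log_2(1+CS)$. Theorem 2 and (2) bound it below by $\max\{0,\log_2(cS)\}$. ∎

**Corollary 3** (*Required word length*). Let $K\ge1$, $\rho\ge1$, $0<\epsilon\le1$ and $M\ge\max\{2K/\epsilon,M_0\}$. With stochastic rounding, the graded architecture attains $R_0-\epsilon K$ in both links if
$$t\ge\tfrac12\log_2(\rho K/\epsilon)+C.$$
Any transceiver covered by Theorem 3 that attains this rate in either link has
$$t\ge\tfrac12\log_2(\rho K/\epsilon)-C.$$

*Proof:* Sufficiency follows from Theorem 2, whose condition holds because $L^6\lesssim K$.

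For necessity, put $\kappa=(1+cu^2\rho K)^{-q}$. We have $1+\rho(M-K)\ge(1-\epsilon/2)(1+\rho M)\ge2^{-\epsilon}(1+\rho M)$. Theorem 3 then gives $1+\rho M\kappa\ge4^{-\epsilon}(1+\rho M)$. Since $\rho M\ge6$,
$$\kappa\ge1-\tfrac76(1-4^{-\epsilon})\ge\max\{\tfrac18,1-2\epsilon\}.$$
Thus $1+cu^2\rho K\le\kappa^{-3}\le1+C\epsilon$. ∎

Table I compares the bounds, each under its stated conditions.

**Table I.** Order of the coefficient of $\rho M$ in the rounding term.

| Result | Uplink | Downlink |
|---|---|---|
| Uniform precision, [1, Props. 3, 4] | $K^2Mu^2$ | $K^3Mu^2$ |
| Uniform precision, Corollary 1 | $Mu^2$ | $Mu^2$ |
| Graded precision, Theorem 2 | $Ku^2/M$ | $Ku^2/M$ |
| Converse for $K\ge3$, Theorem 3 | $Ku^2/M$ | $Ku^2/M$ |

## VI. Conclusions

We have bounded the rate of NE-based ZF under unbiased rounding for general precision schedules. In the range of Corollary 2, the graded schedule is optimal within a constant number of bits per user. In the range of Corollary 3, the channel word length is determined by $\rho K/\epsilon$ and does not depend on the number of antennas.

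We have not evaluated the absolute constants, so the comparisons with [1] concern orders of growth. The converse covers rounding to nearest. The achievability results need Assumption 1, which deterministic rounding does not satisfy in general.

## Appendix A: Analysis of the Normal Equations

Let $\mathcal F=\sigma(\mathbf H,\mathbf x,\mathbf n)$ and $\lambda=\lambda_{\min}(\mathbf G)$. By (5)–(7),
$$u^2\le A\lesssim1,\qquad KA/M\le D,\qquad Ku_s^2\le D,\qquad DL^6\le1.$$

We write $Y\prec a$ if, for every fixed $p$, we have $\|Y\|_p\le C_pa$ whenever (7) holds with constants depending only on $p$. Such bounds are uniform in all indices. They can be multiplied by Hölder's inequality and summed by Minkowski's inequality. If $Y\prec D^a$ for a fixed $a>0$, Markov's inequality gives $\mathbb P(\|Y\|>c)\lesssim D^2$. The final estimates use finitely many moment orders, which determine $M_0$ and $c_0$.

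**Lemma 4** (*Channel estimates*). Let $\mathbf W=\mathrm{diag}(\mu_m)$, where $\mu_m$ is the norm of row $m$ of $\mathbf H$. Then
$$\mathbf H,\hat{\mathbf H}\prec\sqrt M,\qquad\lambda^{-1}\prec M^{-1},\qquad\mathbf W\hat{\mathbf H}\prec\sqrt{MK},$$
$$\boldsymbol\Delta\prec u\sqrt M,\qquad\mathbf H^H\boldsymbol\Delta\prec u\sqrt{MK},\qquad\boldsymbol\Delta^H\boldsymbol\Delta-\beta\mathbf G\prec u^2\sqrt{MK}.$$

*Proof:* Let $\mathbf Y$ be one of $\mathbf G-M\mathbf I$, $\mathbf H^H\boldsymbol\Delta/u$ and $(\boldsymbol\Delta^H\boldsymbol\Delta-\beta\mathbf G)/u^2$. Each of $\mathbf H$ and $\boldsymbol\Delta/u$ has independent centered entries of bounded subgaussian norm. For unit vectors $\mathbf a,\mathbf b$, the form $\mathbf a^H\mathbf Y\mathbf b$ is therefore a sum of $M$ independent centered variables of bounded subexponential norm. Bernstein's inequality and a union bound over $\frac14$-nets of size $9^{2K}$ [18, Secs. 2.8, 4.4] give
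$$\mathbb P\big(\|\mathbf Y\|>C(\sqrt{M(K+\tau)}+K+\tau)\big)\le Ce^{-\tau},\qquad\tau\ge0.$$
Hence $\mathbf Y\prec\sqrt{MK}$. This proves all claims except those on $\lambda$ and $\mathbf W$.

For $\lambda$ we follow [19]. The ordered eigenvalues of $\mathbf G$ have density
$$Z_{K,M}^{-1}\prod_i\lambda_i^{M-K}e^{-\lambda_i}\prod_{i<j}(\lambda_i-\lambda_j)^2,\qquad Z_{K,M}=\prod_{i=1}^K(M-i)!\,(K-i)!.$$
Using $(\lambda_i-\lambda)^2\le\lambda_i^2$ and integrating out the other eigenvalues bounds the density of $\lambda$ by $\lambda^{M-K}Z_{K-1,M+1}/Z_{K,M}$. With $n=M-K+1>M/2$, this gives
$$\mathbb P(\lambda\le a)\le(Ma)^n/(n!)^2\le(4e^2a/M)^n,$$
so $\lambda^{-1}\prec M^{-1}$.

Finally, $\mu_m^2\le2K+(\mu_m^2-K)^2/K$ and $\mu_m^2-K\prec\sqrt K$. Therefore
$$\|\mathbf W\hat{\mathbf H}\|^2\le2K\|\hat{\mathbf H}\|^2+\frac4K\sum_m\mu_m^2(\mu_m^2-K)^2\prec MK.\qquad∎$$

We also need a tail bound. Let $\mathbf X$ be a sum of Hermitian $K\times K$ martingale differences. Suppose that each difference is supported on a prescribed entry and its transpose, with modulus at most a predictable $\omega$. Let $V_i$ be the sum of $\omega^2$ over the differences that touch row $i$. Then
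$$\mathbb P\big(\|\mathbf X\|\ge a,\ \max_iV_i\le v\big)\le2Ke^{-a^2/(2v)}. \tag{10}$$
Indeed, let $\boldsymbol\Pi$ project onto the coordinates that a difference touches. By convexity, its conditional moment generating function at $\theta$ is at most $\mathbf I+(\cosh(\theta\omega)-1)\boldsymbol\Pi\preceq\exp(\theta^2\omega^2\boldsymbol\Pi/2)$. Under this condition, (10) is [17, Thm. 2.3] applied to $\pm\mathbf X$.

**Lemma 5** (*Perturbed normal equations*). There are an event $\Omega_0$, determined by the end of Step 3, Hermitian matrices $\mathbf E,\mathbf N$, and a vector $\boldsymbol\phi$ with the following properties.

(i) $\mathbb P(\Omega_0^c)\lesssim D^2$. On $\Omega_0$, all pivots are positive, $\|\mathbf E\|\le\lambda/2$, and $(g\mathbf G+\mathbf E)\hat{\mathbf w}=\hat{\mathbf c}+\boldsymbol\phi$.

(ii) $\mathbb E\{\mathbf E-\mathbf N\mid\mathcal F\}=0$ and $\mathbf N\prec M\eta$, where $\eta=\sqrt{AD}+D$.

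(iii) If $\mathbf a$ is $\mathcal F$-measurable with entries $a_j\prec\tau$, then $\mathbf E\mathbf a\prec M\sqrt{KD}\,\tau$.

(iv) $\mathbb E\{\boldsymbol\phi\mid\mathcal F\}=0$. If $\hat{\mathbf c}\prec\tau$, then $\boldsymbol\phi\prec\sqrt D\,\tau$.

*Proof:* We stop the computation at certain times, for the analysis only, and count all later local errors as zero.

*Step 1: Gram matrix.* The error $\hat{\mathbf G}-\hat{\mathbf H}^H\hat{\mathbf H}$ is a martingale sum of the type in (10). Denote its row sums by $V_i'$.

Each product $\overline{\hat h_{mi}}\hat h_{mj}$ has $L^p$ norm at most $Cp$. The products are independent over $m$, and centered if $j\ne i$. By (4), the exact partial sum of row $i$ satisfies $\|\mathbf S_\nu\|_p^2\le Cp^4(Kn_\nu+n_\nu^2)$. Lemma 1 and (6) give
$$\|V_i'\|_{p/2}\le Cp^4M(KA+B)\le Cp^4M^2D\qquad\text{if }p^2A\le c.$$
Thus $V_i'\prec M^2D$. Condition (7) also allows $p$ to be a fixed multiple of $L$. Since $\|\max_iV_i'\|_{p/2}\le K^{2/p}\max_i\|V_i'\|_{p/2}$, we obtain $\max_iV_i'\prec L^4M^2D$.

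*Step 2: Cholesky factorization.* After $k$ stages, let $\mathbf R_k$ contain the computed rows of the factor, and let $\mathbf Q_k=(q_{ij})$ be the remaining block. Define $\mathbf E_k$ by
$$g\mathbf G+\mathbf E_k=\mathbf R_k^H\mathbf R_k+\mathrm{diag}(\mathbf 0,\mathbf Q_k).$$
Stop at the first $k\in\{0,\dots,K\}$ with $\|\mathbf E_k\|>\lambda/2$. Before a stop, the left side has its spectrum in $[\lambda/2,3\|\mathbf G\|]$, and $\mathbf Q_k$ is its Schur complement. Hence $\mathbf Q_k$ is positive definite with norm at most $3\|\mathbf G\|$.

Stage $l=k+1$ changes $\mathbf E_k$ in three ways.

- The square root adds $(2\delta+\delta^2)q_{ll}$ to entry $(l,l)$.
- A division adds to entry $(l,j)$ a martingale difference of modulus at most $Cu_s|q_{lj}|$.
- An update adds to entry $(i,j)$ two martingale differences of modulus at most $Cu_s(|q_{ij}|+|q_{il}q_{lj}|/q_{ll})$.

The matrix $(q_{il}q_{lj}/q_{ll})_{ij}$ lies between $\mathbf 0$ and $\mathbf Q_k$ in the semidefinite order. Its rows, like those of $\mathbf Q_k$, therefore have norm at most $3\|\mathbf G\|$. Setting aside the $\delta^2$ terms, all stages together add at most $CKu_s^2\|\mathbf G\|^2\prec M^2D$ to each row sum in (10).

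Let $\mathbf E$ be $\mathbf E_k$ at the stop, or $\mathbf E_K$ if there is none. Then $\mathbf E=\mathbf X+\mathbf P+\mathbf N$, where $\mathbf X$ collects the martingale differences of Steps 1 and 2, and
$$\mathbf P=\mathbf H^H\boldsymbol\Delta+\boldsymbol\Delta^H\mathbf H,\qquad\mathbf N=\boldsymbol\Delta^H\boldsymbol\Delta-\beta\mathbf G+\mathbf N'.$$
The diagonal matrix $\mathbf N'$ contains the $\delta^2$ terms and has norm at most $3u_s^2\|\mathbf G\|$. Lemma 4 gives $\mathbf P\prec M\sqrt D$ and $\mathbf N\prec M\eta\lesssim M\sqrt D$. Both $\mathbf X$ and $\mathbf P$ are centered given $\mathcal F$, which proves (ii).

The row sums of $\mathbf X$ satisfy $V_i\prec M^2D$ and $\max_iV_i\prec L^4M^2D$. The squared increments of $\mathbf X\mathbf a$ sum to at most $\sum_jV_j|a_j|^2$. Together with (4) and the bounds on $\mathbf P$ and $\mathbf N$, this proves (iii).

A stop requires $\|\mathbf P+\mathbf N\|>\lambda/4$ or $\|\mathbf X\|>\lambda/4$. The first event has probability $O(D^2)$, since $(\mathbf P+\mathbf N)/\lambda\prec\sqrt D$. For the second, apply (10) given $\mathcal F$ with $a=\lambda/4$ and $v=\lambda^2/(32\ln(2K/D^2))$. The right side of (10) is then $D^2$. Also,
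$$\max_iV_i/v\prec L^4D\ln(2K/D^2)\lesssim D^{1/6},$$
because $DL^6\le1$. Hence $\mathbb P(\max_iV_i>v)\lesssim D^2$, and a stop has probability $O(D^2)$.

*Step 3: Substitution.* Suppose that no stop has occurred, and let $\mathbf R=\mathbf R_K$. Its condition number $\kappa$ satisfies $\kappa^2\le6\|\mathbf G\|/\lambda\prec1$. Consider solving $\mathbf T\mathbf v=\mathbf b$ with $\mathbf T\in\{\mathbf R^H,\mathbf R\}$. After $l$ stages,
$$\mathbf b+\mathbf f_l=\mathbf T\mathbf v^{(l)}+\mathbf b^{(l)}.$$
Here $\mathbf v^{(l)}$ holds the computed unknowns, $\mathbf b^{(l)}$ is the updated right side on the other coordinates, and $\mathbf f_l$ is a martingale by (3).

Restricting the identity to the solved coordinates gives $\|\mathbf v^{(l)}\|\le\|\mathbf T^{-1}\|\|\mathbf b+\mathbf f_l\|$. Thus $\|\mathbf b^{(l)}\|\le2\kappa\|\mathbf b+\mathbf f_l\|$. The next unknown has modulus at most $C\|\mathbf T^{-1}\|\|\mathbf b^{(l)}\|$, so (3) gives
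$$\|\mathbf f_{l+1}-\mathbf f_l\|\le C\kappa^2u_s\|\mathbf b+\mathbf f_l\|.$$
Stop if $\|\mathbf f_l\|>\|\mathbf b\|$. By (4), given the history before this solve, the final value $\mathbf f$ has $L^p$ norm at most $Cp\kappa^2\sqrt K\,u_s\|\mathbf b\|$. Therefore $\|\mathbf f\|/\|\mathbf b\|\prec\sqrt D$, with $0/0=0$, and a stop has probability $O(D^2)$.

Let $\Omega_0$ be the event that there is no stop at all. On it, the two solves give $\mathbf R^H\hat{\mathbf v}=\hat{\mathbf c}+\mathbf f$ and $\mathbf R\hat{\mathbf w}=\hat{\mathbf v}+\mathbf f'$. Put $\boldsymbol\phi=\mathbf f+\mathbf R^H\mathbf f'$, with a term set to zero if its solve is not reached. Whenever the second solve is reached, $\|\hat{\mathbf v}\|\le2\|\mathbf R^{-1}\|\|\hat{\mathbf c}\|$. This proves (i) and (iv). ∎

For either link, let $\mathbf c$ be the exact right side and $\mathbf w=\mathbf G^{-1}\mathbf c$. Define
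$$\boldsymbol\psi=\hat{\mathbf c}-\mathbf c+\boldsymbol\phi-\mathbf E\mathbf w/g,\qquad\mathbf d=1_{\Omega_0}(g\hat{\mathbf w}-\mathbf w).$$
Assumption 1 gives $\mathbb E\{\hat{\mathbf c}-\mathbf c\mid\mathcal F\}=0$. On $\Omega_0$ we have $(\mathbf G+\mathbf E/g)\mathbf d=\boldsymbol\psi$. Hence
$$\mathbb E\{\boldsymbol\psi+\mathbf N\mathbf w/g\mid\mathcal F\}=0,\qquad\|\mathbf d\|\le\frac{2\|\boldsymbol\psi\|}{\lambda},\qquad\mathbf G\mathbf d=\boldsymbol\psi-\frac{\mathbf E\mathbf d}{g}\ \text{ on }\Omega_0. \tag{11}$$

Let $\Omega$ be the part of $\Omega_0$ on which the limiter does not act. We show below that $\mathbb P(\Omega^c)\lesssim D^2$ in each link. Hölder's inequality then gives
$$Y\prec a\quad\Longrightarrow\quad\mathbb E\{1_{\Omega^c}\|Y\|\}\lesssim D^{3/2}a. \tag{12}$$

## Appendix B: Proof of Lemma 2

Here $\mathbf c=\mathbf H^H\mathbf z$ and $\mathbf w=\mathbf r$. Put $\sigma^2=\rho+1/(M-K)$, which has the order of $(1+\rho M)/M$. Given $\mathbf H$, the vector $\mathbf r$ is Gaussian with covariance $\rho\mathbf I+\mathbf G^{-1}$. Thus $r_j\prec\sigma$ and $\mathbf c=\mathbf G\mathbf r\prec M\sqrt K\sigma$.

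*Right side.* The exact partial sum for user $k$ at node $\nu$ is
$$\sum_m\bar h_{mk}z_m+\sum_m\bar\Delta_{mk}z_m+\sum_m\overline{\hat h_{mk}}(\hat z_m-z_m),$$
where $m$ runs over the leaves under $\nu$. We have $z_m\prec\sqrt{1+\rho K}$. Given $\mathbf x$, the terms of the first sum are independent with mean $\sqrt\rho\,x_k$. By (4), that sum is $\prec n_\nu\sqrt\rho+\sqrt{n_\nu(1+\rho K)}$. The other two are martingale sums and are $\prec u\sqrt{n_\nu(1+\rho K)}$.

The error $\hat{\mathbf c}-\mathbf c$ consists of these last two sums at the root and the summation error. Lemma 1 and (6) give
$$\|\hat{\mathbf c}-\mathbf c\|^2\prec KM\big(\rho B+(1+\rho K)A\big)\le KM\Lambda.$$
Since $\Lambda\lesssim1+\rho M$, we have $\hat{\mathbf c}\prec M\sqrt K\sigma$. Lemma 5(iii), (iv) and (11) now yield
$$\boldsymbol\psi\prec\sqrt{KM\Lambda},\qquad\mathbf d\prec\sqrt{K\Lambda/M}.$$

*Mean squared error.* We have $\mathbf r+\mathbf d\prec\sqrt K\sigma$, and the limiter threshold is $D^{-1/2}K\sigma^2$. Hence $\mathbb P(\Omega^c)\lesssim D^2$. The limiter ensures $\boldsymbol\varepsilon\prec D^{-1/4}\sqrt K\sigma$, while $\boldsymbol\varepsilon=\mathbf d$ on $\Omega$. By (12),
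$$\mathbb E\|\boldsymbol\varepsilon\|^2\lesssim K\Lambda/M+DK\sigma^2\lesssim K\Lambda/M.$$

*Correlation.* Given $\mathbf H$, the vector $\mathbf a$ is Gaussian with covariance $(1-\alpha)^2\rho\mathbf I+\alpha^2\mathbf G^{-1}$, and $(1-\alpha)^2\rho\le2/M$. So $a_j\prec M^{-1/2}$, and $\mathbf a'=\mathbf G^{-1}\mathbf a$ has entries $\prec M^{-3/2}$. By (11),
$$\mathbb E\,\mathbf a^H\boldsymbol\varepsilon=-\frac1g\mathbb E\,\mathbf a'^H\mathbf N\mathbf r-\frac1g\mathbb E\{1_\Omega(\mathbf E\mathbf a')^H\mathbf d\}+\mathbb E\{1_{\Omega^c}(\mathbf a^H\boldsymbol\varepsilon-\mathbf a'^H\boldsymbol\psi)\}.$$
Lemma 5(ii), (iii) and (12) bound its modulus by
$$\frac{CK}M\Big(\eta\sqrt{1+\rho M}+\sqrt{D\Lambda}+D^{5/4}\sqrt{1+\rho M}+D^{3/2}\sqrt\Lambda\Big).$$
Each term in parentheses is $O(\Lambda)$, because $\sqrt{AD(1+\rho M)}\le\Lambda$ and $D(1+\rho M)\le\Lambda$. ∎

## Appendix C: Proof of Lemma 3

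Here $\mathbf c=\mathbf x$, $\mathbf w=\mathbf G^{-1}\mathbf x$ and $\mathbf s=\mathbf H\mathbf w$. Given $\mathbf H$, the vector $\mathbf w$ is Gaussian with covariance $\mathbf G^{-2}$, so $w_j\prec1/M$. Also $\hat{\mathbf c}-\mathbf c\prec u_s\sqrt K$. Lemma 5 and (11) give
$$\boldsymbol\psi\prec\sqrt{KD},\qquad\mathbf d\prec\sqrt{KD}/M.$$

*Final product.* On $\Omega_0$, write the output of Step 4 as $\hat{\mathbf H}\hat{\mathbf w}+\boldsymbol\zeta$. Elsewhere put $\boldsymbol\zeta=\mathbf 0$. Treat the last conversion as one more node, so that path sums are at most $2A$.

Condition on the history before Step 4. The exact partial sum at $\nu$ is $\hat{\mathbf H}\hat{\mathbf w}_\nu$, where $\hat{\mathbf w}_\nu$ keeps the coordinates under $\nu$, and $\sum_\nu u_\nu^2\|\hat{\mathbf w}_\nu\|^2\le2A\|\hat{\mathbf w}\|^2$. Lemma 1 bounds the conditional $L^p$ norm of $\boldsymbol\zeta$ by $Cp\sqrt A\|\hat{\mathbf H}\|\|\hat{\mathbf w}\|$.

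A local error $\xi$ at antenna $m$ changes $\mathbf H^H\boldsymbol\zeta$ by a vector of norm $\mu_m|\xi|$. Thus (4) and Lemma 1 with the weights $\mu_m$ bound the conditional $L^p$ norm of $\mathbf H^H\boldsymbol\zeta$ by $Cp\sqrt A\|\mathbf W\hat{\mathbf H}\|\|\hat{\mathbf w}\|$. By Lemma 4,
$$\boldsymbol\zeta\prec\sqrt{KA/M},\qquad\mathbf H^H\boldsymbol\zeta\prec K\sqrt{A/M}\le\sqrt{KD},\qquad\mathbb E\{\boldsymbol\zeta\mid\mathcal F\}=0.$$

*Mean squared errors.* On $\Omega_0$, the output of Step 4 multiplied by $g$ differs from $\mathbf s$ by
$$\mathbf H\mathbf d+\boldsymbol\Delta(\mathbf w+\mathbf d)+g\boldsymbol\zeta\prec\sqrt{K(A+D)/M}.$$
Since $\mathbf s\prec\sqrt{K/M}$ and the limiter threshold is $D^{-1/2}K/(M-K)$, we get $\mathbb P(\Omega^c)\lesssim D^2$. On $\Omega$,
$$\boldsymbol\chi=\mathbf G\mathbf d+\mathbf H^H\boldsymbol\Delta(\mathbf w+\mathbf d)+g\mathbf H^H\boldsymbol\zeta, \tag{13}$$
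and the right side is $\prec\sqrt{KD}$. The limiter ensures $g\hat{\mathbf s}-\mathbf s\prec D^{-1/4}\sqrt{K/M}$ and $\boldsymbol\chi\prec D^{-1/4}\sqrt K$. By (12),
$$\mathbb E\|\boldsymbol\chi\|^2\lesssim KD,\qquad\mathbb E\|g\hat{\mathbf s}-\mathbf s\|^2\lesssim K(A+D)/M.$$

*Correlation and power.* Put $\boldsymbol\psi'=\boldsymbol\psi+\mathbf H^H\boldsymbol\Delta\mathbf w+g\mathbf H^H\boldsymbol\zeta\prec\sqrt{KD}$. Then $\boldsymbol\psi'+\mathbf N\mathbf w/g$ is centered given $\mathcal F$. Let $\mathbf b$ be $\mathbf x$ or $M\mathbf w$, so that $b_j\prec1$. By (11) and (13),
$$\mathbb E\,\mathbf b^H\boldsymbol\chi=-\frac1g\mathbb E\,\mathbf b^H\mathbf N\mathbf w+\mathbb E\{1_\Omega(\boldsymbol\Delta^H\mathbf H\mathbf b-\mathbf E\mathbf b/g)^H\mathbf d\}+\mathbb E\{1_{\Omega^c}\mathbf b^H(\boldsymbol\chi-\boldsymbol\psi')\}.$$
The three terms are $O(K\eta)$, $O(KD)$ and $O(KD^{5/4})$. Their sum is $O(K(A+D))$.

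The choice $\mathbf b=\mathbf x$ gives the second claim. The choice $\mathbf b=M\mathbf w$ gives the third, because
$$\mathbb E\|g\hat{\mathbf s}\|^2=\frac K{M-K}+2\Re\,\mathbb E\,\mathbf w^H\boldsymbol\chi+\mathbb E\|g\hat{\mathbf s}-\mathbf s\|^2.\qquad∎$$

## Appendix D: Proof of Theorem 3

**Lemma 6.** Let $Y_1,\dots,Y_K$ be independent and positive, with $\mathbb EY_j^{-1/3}\le C_1$. For $a>0$,
$$\mathbb E\frac1{1+a\sum_jY_j}\le(1+aK/C_1^3)^{-q}.$$

*Proof:* Put $Z=(\sum_jY_j/K)^{-q}$. The arithmetic-geometric mean inequality gives $Z\le\prod_jY_j^{-q/K}$. Since $q/K\le1/3$, we have $\mathbb EZ\le C_1^{3q}$. The integrand is at most $(1+aKZ^{-1/q})^{-q}$. This function of $Z$ has derivative $aK(Z^{1/q}+aK)^{-1-q}$, so it is increasing and concave. Apply Jensen's inequality. ∎

*Rounding cells.* Let $\mathcal G$ be the set of $(t+1)$-bit numbers. It contains zero, the $t$-bit numbers and their midpoints. For $h\in\mathbb C\simeq\mathbb R^2$, define
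$$d(h)=\min\{\mathrm{dist}(\Re h,\mathcal G),\ \mathrm{dist}(\Im h,\mathcal G),\ (1+|h|)^{-1}\}.$$
This function is 1-Lipschitz, is at most $|h|$, and vanishes on the grid lines.

Let $f(h,\hat h)$ be the joint density of a channel entry and its rounded value. On each grid rectangle, it is $e^{-|h|^2}/\pi$ times nonnegative affine functions of $\Re h$ and of $\Im h$. A nonnegative affine function on an interval is at least its absolute slope times the distance to the nearer endpoint. Thus, wherever $f>0$,
$$d(h)\,\|\nabla_h\ln f\|\le2+\sqrt2\le4. \tag{14}$$

On $[2^j,2^{j+1})$ the grid spacing is $u2^{j-1}$, so the integral of $(\mathrm{dist}(\cdot,\mathcal G)/u)^{-2/3}$ over this interval is $C2^{j/3}$. Summing over $j\in\mathbb Z$ against the Gaussian density gives
$$\mathbb E\{(1+|h|^2)(d(h)/u)^{-2/3}\}\le C. \tag{15}$$

*Part (a).* We use Efroimovich's inequality [20, Sec. 2.2]. For a parameter with prior $\mathcal N(0,\frac12\mathbf I_{2K})$, it bounds the mutual information with the observation by
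$$K\log_2\big(1+\mathcal I/(4K)\big), \tag{16}$$
where $\mathcal I$ is the prior mean of the trace of the Fisher information. It requires that differentiation and integration of the likelihood can be exchanged, which the Gaussian noise ensures here.

Given $\mathbf x$, the antennas are independent and their Fisher informations add. Consider one antenna, with observation $(\hat h_1,\dots,\hat h_K,z)$ and $z=\sqrt\rho\sum_jh_jx_j+n$. Perturb $x_k$ in a direction $\omega\in\{1,\mathrm i\}$, which moves $z$ at velocity $\sqrt\rho\,\omega h_k$.

We produce the same velocity by moving $n$ and the $h_j$ inside their rectangles. The use of weights that vanish at the singularities of a density is borrowed from [21]. Put $d_j=d(h_j)$, $S=\rho\sum_jd_j^2|x_j|^2$ and $\theta=1/32$. Give $n$ and $h_j$ the velocities
$$v_0=\frac{\sqrt\rho\,\omega h_k}{1+\theta S},\qquad v_j=\frac{\theta\rho\,d_j^2\bar x_j\omega h_k}{1+\theta S}.$$
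Then $v_0+\sqrt\rho\sum_jx_jv_j=\sqrt\rho\,\omega h_k$, as required.

Let $F$ be a test function that is supported on one value of $(\hat h_1,\dots,\hat h_K)$ and is smooth and compactly supported in $z$. Integrate by parts in $n$, and in each $h_j$ on each rectangle. There are no boundary terms, since $v_j$ vanishes on the boundary of the $j$th rectangle. The derivative of $\mathbb E\{F\mid\mathbf x\}$ in the chosen direction is therefore $\mathbb E\{FZ\mid\mathbf x\}$, where
$$Z=2\Re(\bar nv_0)-\sum_jT_j,\qquad T_j=\mathrm{div}_{h_j}v_j+v_j\cdot\nabla_{h_j}\ln f(h_j,\hat h_j).$$
The score is thus the conditional mean of $Z$ given the observation and $\mathbf x$. The mean Fisher information in this direction is at most $\mathbb EZ^2$.

The gradient of $d_j^2/(1+\theta S)$ in $h_j$ has norm at most $2d_j/(1+\theta S)$. When $j=k$, differentiating the factor $h_k$ adds a term that is controlled by $d_k\le|h_k|$. Together with (14), these give
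$$|T_j|\le\frac{(2+2+4)\,\theta\rho\,d_j|x_j||h_k|}{1+\theta S}.$$
The noise $n$ is independent of $v_0$ and of all $T_j$. Each $T_j$ is odd in $x_j$ and even in every other symbol. After averaging over $\mathbf x$, all cross terms vanish, and
$$\mathbb EZ^2\le2\rho\,\mathbb E\frac{|h_k|^2(1+32\theta^2S)}{(1+\theta S)^2}=2\rho\,\mathbb E\frac{|h_k|^2}{1+S/32}.$$

Under the probability measure weighted by $|h_k|^2$, the variables $Y_j=(d_j/u)^2|x_j|^2$ remain independent. By (15) and $\mathbb E|x_j|^{-2/3}<\infty$, Lemma 6 applies. Summing over $M$ antennas and $2K$ directions gives $\mathcal I\le4K\rho M(1+cu^2\rho K)^{-q}$. Substitution in (16) proves (a).

*Part (b).* Let $\mathbf p$ be the transmit vector, $\mathbf H^\circ=\mathbb E\{\mathbf H\mid\hat{\mathbf H}\}$ and $\sigma_m=\sum_k\mathrm{Var}(h_{mk}\mid\hat h_{mk})$. Write $\mathbf y=\sqrt\rho\,(\mathbf H^\circ)^H\mathbf p+\mathbf y'$. Given $(\hat{\mathbf H},\mathbf x,\mathbf p)$, the entries of $\mathbf H-\mathbf H^\circ$ are independent and centered. So $\mathbf y'$ is conditionally centered, and the power constraint gives
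$$P:=\mathbb E\|\mathbf y'\|^2=K+\rho\,\mathbb E\sum_m\sigma_m|p_m|^2\ge\mathbb E\sum_m(1+\rho\sigma_m)|p_m|^2.$$

Put $\mu=\mathbb E\{\mathbf x^H\mathbf y\}/K$ and $\kappa=\mathbb E\{|h^\circ_{11}|^2/(1+\rho\sigma_1)\}$. By Cauchy–Schwarz,
$$K^2|\mu|^2\le\rho P\;\mathbb E\sum_m\frac{|(\mathbf H^\circ\mathbf x)_m|^2}{1+\rho\sigma_m}=\rho PMK\kappa.$$
For every $a\in\mathbb C$, it follows that
$$\frac1K\mathbb E\|a\mathbf y-\mathbf x\|^2\ge|a\mu-1|^2+\frac{|a|^2P}K\ge|a\mu-1|^2+\frac{|a\mu|^2}{\rho M\kappa}\ge\frac1{1+\rho M\kappa}.$$

It remains to bound $\kappa$. For one entry and fixed $\hat h$, the derivative of $\Re(h-h^\circ)\,d(h)f(h,\hat h)$ with respect to $\Re h$ integrates to zero on each rectangle. By (14) and Cauchy–Schwarz,
$$\mathbb E\{d(h)\mid\hat h\}\le5\sqrt{\mathrm{Var}(h\mid\hat h)}.$$
For $Y=\mathrm{Var}(h\mid\hat h)/u^2$, Jensen's inequality then gives $Y^{-1/3}\le C\,\mathbb E\{(d(h)/u)^{-2/3}\mid\hat h\}$.

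Let $m(\hat h)=\mathbb E\{|h|^2\mid\hat h\}$. This weight has mean one and is at least $|h^\circ|^2$. It is at most $9|h|^2$, because $|\hat h-h|\le|h|/2$. Under the measure weighted by $m(\hat h_{11})$, the variables $Y$ of the first row are independent, and (15) bounds their moments of order $-1/3$. Lemma 6 gives $\kappa\le(1+cu^2\rho K)^{-q}$, which proves (b). ∎

## References

[1] Y. Fang, L. Chen, Y. Chen, and H. Yin, "Finite-precision arithmetic transceiver for massive MIMO systems," arXiv:2401.13442, 2024.

[2] L. Fan, S. Jin, C.-K. Wen, and H. Zhang, "Uplink achievable rate for massive MIMO with low-resolution ADC," arXiv:1512.00658, 2015.

[3] C. Mollén, J. Choi, E. G. Larsson, and R. W. Heath Jr., "Achievable uplink rates for massive MIMO with coarse quantization," arXiv:1611.05723, 2016.

[4] N. Jindal, "MIMO broadcast channels with finite-rate feedback," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

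[5] E. Sayag, A. Leshem, and N. D. Sidiropoulos, "Finite word length effects on transmission rate in zero forcing linear precoding for multichannel DSL," arXiv:0810.1773, 2008.

[6] D. Hill and M. Slawski, "Linear regression from 1-bit quantized data," arXiv:2603.28989, 2026.

[7] N. J. Higham and T. Mary, "A new approach to probabilistic rounding error analysis," *SIAM J. Sci. Comput.*, vol. 41, 2019.

[8] M. P. Connolly, N. J. Higham, and T. Mary, "Stochastic rounding and its probabilistic backward error analysis," *SIAM J. Sci. Comput.*, vol. 43, 2021.

[9] P. Blanchard, N. J. Higham, and T. Mary, "A class of fast and accurate summation algorithms," *SIAM J. Sci. Comput.*, vol. 42, 2020.

[10] E. Hallman and I. C. F. Ipsen, "Precision-aware deterministic and probabilistic error bounds for floating point summation," arXiv:2203.15928, 2022.

[11] P. Sao, N. Miniskar, P. Valero-Lara, K. Teranishi, and S. Seal, "A second-moment theory for floating-point reduction trees," arXiv:2607.18758, 2026.

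[12] J. A. Tropp, "Applied random matrix theory," arXiv:2604.27119, 2026.

[13] Y. Fang and L. Chen, "Statistical rounding error analysis for random matrix computations," arXiv:2405.07537, 2024.

[14] A. Osinsky, R. Bychkov, M. Trefilov, V. Lyashev, and A. Ivanov, "Probabilistic examination of least squares error in low-bitwidth Cholesky decomposition," arXiv:2404.05082, 2024.

[15] Y. Fang, L. Chen, C. You, D. Wen, and P. Zhu, "Finite-precision conjugate gradient method for massive MIMO detection," arXiv:2504.09820, 2025.

[16] D. L. Burkholder, "Sharp inequalities for martingales and stochastic integrals," *Astérisque*, vol. 157–158, 1988.

[17] J. A. Tropp, "Freedman's inequality for matrix martingales," arXiv:1101.3039, 2011.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[19] A. Edelman, "Eigenvalues and condition numbers of random matrices," *SIAM J. Matrix Anal. Appl.*, vol. 9, 1988.

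[20] E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade, "A family of Bayesian Cramér-Rao bounds, and consequences for log-concave priors," arXiv:1902.08582, 2019.

[21] V. Bally, M.-P. Bavouzet, and M. Messaoud, "Integration by parts formula for locally smooth laws and applications to sensitivity computations," *Ann. Appl. Probab.*, vol. 17, 2007.
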